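# Doob's guidance under vanishing weights: the sharp exponent and the transition to the parametric rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion model for $p_0$ is steered to a tilted law $q_0\propto w\,p_0$ by the logarithmic gradient of Doob's $h$-function. We determine how well this guidance can be estimated from $n$ samples and their weights, in squared $L^2$ under the unguided marginals. The data are compactly supported, and the weight is bounded with a finite negative moment of order $r$. Suchkov (2026) obtained the rate $\varepsilon_n^{r/(r+4)}$, where $\varepsilon_n=n^{-2(\beta-1)/(2(\beta-1)+d)}$, up to logarithms. We show that a closed-form estimator without tuning parameters attains $(W/n)^{r/(r+1)}$ with no logarithmic factor. Here $W$ is the Shtarkov integral of the support, of order $\sigma^{-d}$ for a cube at noise level $\sigma$. This rate is minimax optimal up to constants over a range of sample sizes exponential in $\sigma^{-2}$, even if $p_0$ is known. Beyond that range the risk passes through two explicit thresholds and becomes of order $1/n$. We determine it throughout, up to a power of $\sigma$. The upper bounds also hold without access to the score.

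## 1 Introduction

A score-based diffusion model generates samples from a law $p_0$ on $\mathbb R^d$ by reversing an Ornstein–Uhlenbeck process started at $p_0$. The reversal solves

$$dX_t=\big(X_t+2s(t,X_t)\big)\,dt+\sqrt2\,dB_t,\qquad 0\le t<T, \tag{1.1}$$

where $X_t$ has density $\rho_t$, the score is $s=\nabla\log\rho_t$, and $X_T\sim p_0$ (Haussmann and Pardoux, 1986). Inference-time alignment asks for samples from $q_0\propto w\,p_0$, for a reward or likelihood weight $0<w\le1$, without retraining the score. The exact correction to the drift is $2g^*$, where

$$g^*=\nabla\log h^*,\qquad h^*(t,x)=\mathbb E[w(X_T)\mid X_t=x].$$

Estimating $g^*$ is hardest where $h^*$ is small. Few heavily weighted samples fall there, yet the unguided marginal $\rho_t$ may put substantial mass there. Suchkov (2026) controls this effect by the negative moment $\kappa_r=\|1/w\|_{L^r(p_0)}$. For data in $[-1,1]^d$ and large $n$, the main theorem of that paper bounds the squared error of a residual-penalized network estimator, with probability $1-\zeta$, by a multiple of

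$$\delta^{-1}\sigma_*^{-c}\log^8(en/\zeta)\,\big(\kappa_r^4\,\varepsilon_n\big)^{\frac r{r+4}},\qquad \varepsilon_n=\mathrm A_\beta^{\frac{2d}{2(\beta-1)+d}}\,n^{-\frac{2(\beta-1)}{2(\beta-1)+d}}. \tag{1.2}$$

Here $\sigma_*$ is the smallest noise level of the time window, and the last fraction $\delta$ of the window is discarded. The integer $\beta\ge2$ is a design parameter, and $\mathrm A_\beta$ grows factorially in $\beta$.

We find the optimal rate. As in that paper, the key property is space-time harmonicity. We apply it to the posterior density of each data point as well as to $h^*$. This turns the integrated bias and variance of a kernel estimator into quadratic variations of martingales. Stopping these martingales when $h^*$ first becomes small gives the exact cost of a vanishing weight.

**Contribution.**

- We replace (1.2) by $C(1+1/r)\big(\kappa_rW\log(e/\zeta)/n\big)^{r/(r+1)}$, on the whole window and with $C$ absolute (Theorem 5.1). Here $W\le(\sqrt2/\sigma_*)^d$, and an intrinsic dimension replaces $d$ for low-dimensional supports. For $r=1$, $d=3$ and $\beta=2$, the exponent of $n$ improves from $2/25$ to $1/2$. The estimator uses neither $r$ nor $\kappa_r$.
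- At a fixed noise level the same estimator has risk $O(1/n)$, with no moment condition (Theorem 5.2).
- We prove matching lower bounds (Theorem 5.3). In particular, $r/(r+1)$ is the best exponent compatible with a prefactor polynomial in $1/\sigma_*$.
- The score may be inexact or unavailable (Proposition 5.4). The error of the guided sampler does not depend on $r$ (Corollary 6.1).

### Related work

**Inference-time alignment.** The closest work is Suchkov (2026). We take from it the model, the loss, the negative-moment condition, and the idea of controlling gradients by an energy identity along (1.1). Chang et al. (2026) obtain rates for gradient-regularized regression with weights bounded on both sides, including for data on a subspace. Zhu et al. (2026) estimate the guidance by look-ahead simulation, which uses different information. Mandal et al. (2026) train diffusion models on reweighted samples and bound the error of the generated law.

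**Statistical theory for diffusion models.** Regularizing the denominator of a Gaussian-mixture score is an empirical Bayes device (Jiang and Zhang, 2009). Wibisono et al. (2024) and Zhang et al. (2024) analyse regularized empirical scores and obtain nearly parametric rates at fixed noise. Dou et al. (2024) obtain sharp rates for densities bounded below, and Liu (2026) does so for noisy observations under tail constraints. Our estimator is a weighted version of the empirical score, so a rate near $1/n$ is to be expected when $w$ is bounded below. The case of finite $r$ is different: it is a covariate shift from $q_0$ to $p_0$ with an unbounded likelihood ratio. Ma et al. (2023) study such shifts in kernel regression.

**Martingales and complexity.** The posterior-density martingale is that of stochastic localization (Eldan, 2013). Its second moment gives the $\chi^2$ mutual information, which Goldfeld et al. (2020) use to control smoothed empirical measures. We bound it by the integral of Shtarkov (1987), whose Gaussian geometry is studied by Mourtada (2023).

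## 2 Setup

**Notation and conventions.** All times are reverse times. Put

$$\mu_t=e^{-(T-t)},\qquad \sigma_t^2=1-\mu_t^2,\qquad \gamma_t=\mu_t^2/\sigma_t^2,$$

so that $\gamma_t'=2\mu_t^2/\sigma_t^4$. Let $k_y(t,\cdot)$ be the density of $\mathcal N(\mu_ty,\sigma_t^2I_d)$. Then

$$\rho_t=\int k_y\,p_0(dy),\qquad h^*\rho_t=\int k_y\,w(y)\,p_0(dy).$$

With $Z=\int w\,dp_0$, the guided marginals are $\rho_t^*=h^*\rho_t/Z$. Gradients are in $x$, and $\|\cdot\|_{\rho_t}$ is the norm of $L^2(\rho_t)$. The letter $C$ denotes absolute constants, and $C_d$ depends only on $d$.

**Assumption 1 (Weight).** The function $w$ is measurable and $0<w\le1$.

**Assumption 2 (Support).** The law $p_0$ is supported in a known compact set $S\subset\mathbb R^d$.

A weight bounded by $\bar B$ is first divided by $\bar B$, which changes neither $q_0$ nor $g^*$. The setting of (1.2) is $S=[-1,1]^d$ with $\kappa_r<\infty$ for some $r\in(0,\infty]$. Suchkov writes $\mathrm s$ for $r$ and $\Xi_{\mathrm s}$ for $\kappa_r^r$.

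**Window and loss.** We observe $(Y_i,w(Y_i))_{i\le n}$, with $Y_i$ i.i.d. from $p_0$. Fix $I=[t_0,t_1]$ with $0\le t_0<t_1<T$, and put $\sigma_*=\sigma_{t_1}$ and $\gamma_*=\gamma_{t_1}$. The loss is

$$\mathcal L(g)=\int_I\|g(t,\cdot)-g^*(t,\cdot)\|_{\rho_t}^2\,dt .$$

The quantity bounded by (1.2) is this integral over the shortened window, divided by $t_1-t_0$.

**Complexity.** Define

$$\bar k=\max_{y\in S}k_y,\qquad W=\int\bar k(t_1,x)\,dx .$$

Thus $W=\mathsf W(\sqrt{\gamma_*}\,S)$, where $\mathsf W(A)=(2\pi)^{-d/2}\int e^{-\operatorname{dist}(z,A)^2/2}dz$. For the cube the integral factorizes:

$$W=\big(1+\sqrt{2\gamma_*/\pi}\big)^d\le(\sqrt2/\sigma_*)^d .$$

The functional $\mathsf W$ is subadditive under unions. Also, $\mathsf W(A)\le\mathsf W(A')$ whenever some map $A\to A'$ does not decrease distances (Mourtada, 2023, Theorem 4.1). Hence, if $S$ is covered by $J$ images of $[0,1]^{d'}$, $d'\le d$, under $\Lambda$-Lipschitz maps, then

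$$W\le J\big(1+\Lambda\sqrt{\gamma_*/(2\pi)}\big)^{d'},$$

whatever the ambient dimension.

The weight enters through the modulus

$$\mathfrak R(\epsilon)=\inf_{b>0}\Big\{\frac\epsilon b+\mathbb E_{p_0}\log_+\frac bw\Big\}.$$

It is nondecreasing, and $\mathfrak R(c\epsilon)\le c\,\mathfrak R(\epsilon)$ for $c\ge1$.

## 3 Harmonicity and energy inequalities

Let $\mathbb P$ and $\mathbb Q$ be the laws on $[0,t_1]$ of the reverse processes built from $p_0$ and $q_0$. Under $\mathbb E_{\mathbb P}$ and $\mathbb E_{\mathbb Q}$, functions of $(t,x)$ are evaluated at $(t,X_t)$. Put

$$H_t=h^*(t,X_t),\qquad K_y^\circ=\frac{k_y}{\rho_t},\qquad K_y=\frac{k_y}{h^*\rho_t},$$

and note that $\int K_y\,w(y)\,p_0(dy)=1$.

**Proposition 3.1 (Harmonic kernels).** Along $X$, the functions $h^*$ and $K_y^\circ$ are positive continuous $\mathbb P$-martingales, and $K_y$ is a positive continuous $\mathbb Q$-martingale. For each of these functions $f$, the quadratic variation is $2|\nabla f|^2dt$. Moreover $d\mathbb Q/d\mathbb P=H_{t_1}/Z$.

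**Lemma 3.2 (Energy inequalities).** Let $M$ be a positive continuous martingale on $[0,t_1]$ with $d\langle M\rangle_t=2\mathcal E_t\,dt$. Let $F:(0,\infty)\to[0,\infty)$ have a locally Lipschitz derivative.

(a) If $F$ is convex, then $\mathbb E\int_0^{t_1}F''(M_t)\mathcal E_t\,dt\le\mathbb EF(M_{t_1})$. If $F$ is also nondecreasing, $M$ may be a submartingale.

(b) If $F$ is concave and $\tau$ is a stopping time, then

$$\mathbb E\Big[\mathbf 1_{\tau\le t_1}\int_\tau^{t_1}|F''(M_t)|\,\mathcal E_t\,dt\Big]\le\mathbb E\big[\mathbf 1_{\tau\le t_1}F(M_\tau)\big].$$

(c) If $f\ge0$ is measurable and locally bounded on $(0,\infty)$, then

$$\mathbb E\Big[\mathbf 1_{\tau\le t_1}\int_\tau^{t_1}f(M_t)\,\mathcal E_t\,dt\Big]\le\Pr(\tau\le t_1)\int_0^\infty uf(u)\,du .$$

Both statements are proved in Appendix A.

## 4 From pointwise to integrated error

Our estimator is a ratio of sums. The next lemma handles its random denominator without an exceptional event.

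**Lemma 4.1 (Ratios).** Let $(a_i,U_i)_{i\le n}$ be i.i.d. in $[0,1]\times\mathbb R^d$, with $\mathbb EU_1=0$ and $\mathbb E|U_1|^2<\infty$. Put $N=n\mathbb Ea_1$. For every $v\in\mathbb R^d$,

$$\mathbb E\left|\frac{v+\sum_iU_i}{1+\sum_ia_i}\right|^2\le C\,\frac{|v|^2+n\mathbb E|U_1|^2}{(1+N)^2}.$$

Define a ridge and an effective local sample size by

$$\lambda=\frac{\bar k}{n\rho_t},\qquad N=\frac{h^*}\lambda .$$

The two terms of Lemma 4.1 will be bounded by

$$\mathcal B=\frac{|g^*|^2}{(1+N)^2},\qquad \mathcal V=\frac1n\int\frac{|\nabla K_y|^2}{(1+K_y/n)^2}\,w(y)\,p_0(dy).$$

**Theorem 4.2 (Integrated bias and variance).** Under Assumptions 1–2, with $\epsilon=W/n$,

$$\mathbb E_{\mathbb P}\int_0^{t_1}(\mathcal B+\mathcal V)\,dt\le8\,\mathfrak R(\epsilon), \tag{4.1}$$

$$\mathbb E_{\mathbb P}\int_0^{t_1}H_t\mathcal V\,dt\le\epsilon, \tag{4.2}$$

$$\mathbb E_{\mathbb P}\int_0^{t_1}H_t\mathcal B\,dt\le\epsilon\big(2+\log(1/\epsilon)\big)\qquad\text{if }\epsilon\le1. \tag{4.3}$$

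The proof is in Appendix B. It rests on two bounds for the variance under the guided law. The total is at most $\epsilon/Z$. The part accumulated after a stopping time is at most the probability that the stopping time occurs. We apply the second bound at the first time $H$ falls to a level $u$, and integrate over $u$.

## 5 Estimator and main results

The function $\hat h=n^{-1}\sum_iw(Y_i)K^\circ_{Y_i}$ is unbiased for $h^*$ and exactly space-time harmonic. We set

$$\hat g=\frac{\nabla\hat h}{\hat h+\lambda}=\frac{\sum_ia_i\big(\sigma_t^{-2}(\mu_tY_i-x)-s(t,x)\big)}{1+\sum_ia_i},\qquad a_i=w(Y_i)\frac{k_{Y_i}(t,x)}{\bar k(t,x)}. \tag{5.1}$$

The density $\rho_t$ cancels. For the cube, one evaluation costs one score call and $O(nd)$ operations.

For a confidence level $\zeta\in(0,1)$, let $L=\lceil8\log(1/\zeta)\rceil$ and suppose $n\ge L$. Compute (5.1) on $L$ disjoint blocks of size $\lfloor n/L\rfloor$. Let $\hat g_\zeta(t,x)$ be the coordinatewise median of the results. This is the usual median device; see, for example, Minsker (2015).

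**Theorem 5.1 (Guidance rate).** Under Assumptions 1–2, for every $n\ge1$ and $r\in(0,\infty]$,

$$\mathbb E\mathcal L(\hat g)\le C\,\mathfrak R(W/n)\le C\Big(1+\frac1r\Big)\Big(\frac{\kappa_rW}n\Big)^{\frac r{r+1}}. \tag{5.2}$$

For $n\ge L$, with probability at least $1-\zeta$,

$$\mathcal L(\hat g_\zeta)\le C\,\mathfrak R\Big(\frac{W\log(e/\zeta)}n\Big)\le C\Big(1+\frac1r\Big)\Big(\frac{\kappa_rW\log(e/\zeta)}n\Big)^{\frac r{r+1}}. \tag{5.3}$$

*Proof.* **Step 1 (pointwise error).** Fix $(t,x)$ and put

$$v_y=\nabla\log K_y=\nabla\log k_y-s-g^*,\qquad U_i=a_iv_{Y_i}.$$

Differentiating $\int K_yw\,dp_0=1$ gives $\mathbb EU_1=0$. Also $a_i\in[0,1]$, $n\mathbb Ea_1=N$, and

$$\hat g-g^*=\frac{-g^*+\sum_iU_i}{1+\sum_ia_i}.$$

By Lemma 4.1,

$$\mathbb E|\hat g-g^*|^2\le C\,\frac{|g^*|^2+n\mathbb E|U_1|^2}{(1+N)^2}. \tag{5.4}$$

Since $w^2\le w$ and $k_yv_y=h^*\rho_t\nabla K_y$,

$$n\mathbb E|U_1|^2\le\frac{N^2}n\int|\nabla K_y|^2\,w\,dp_0 .$$

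For $y\in S$ we have $K_y/n\le1/N$, so $N/(1+N)\le(1+K_y/n)^{-1}$. Therefore

$$\mathbb E|\hat g-g^*|^2\le C(\mathcal B+\mathcal V). \tag{5.5}$$

**Step 2 (integration and balance).** Integrate (5.5) against $\rho_t(x)\,dx\,dt$ and apply (4.1). This gives the first inequality of (5.2). For $r<\infty$, the inequality $\log_+z\le z^r/r$ gives

$$\mathfrak R(\epsilon)\le\epsilon/b+(b\kappa_r)^r/r,$$

and we take $b=(\epsilon/\kappa_r^r)^{1/(r+1)}$. For $r=\infty$, take $b=1/\kappa_\infty$.

**Step 3 (confidence).** Let $R$ bound the expected loss of one block estimator $\hat g_j$. Call block $j$ good if $\mathcal L(\hat g_j)\le12R$. By the Markov and Hoeffding inequalities, fewer than $L/3$ blocks are bad with probability at least $1-e^{-L/8}\ge1-\zeta$.

Work on this event. At each $(t,x)$ and in each coordinate, at least $L/2$ blocks have error at least that of the median. At least $L/6$ of these are good. Summing over coordinates,

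$$|\hat g_\zeta-g^*|^2\le\frac6L\sum_{j\text{ good}}|\hat g_j-g^*|^2 .$$

Hence $\mathcal L(\hat g_\zeta)\le72R$. Since $\lfloor n/L\rfloor\ge n/(16\log(e/\zeta))$, (5.3) follows. ∎

For very large samples the rate improves, because Gaussian smoothing carries weight across the whole support. Put $\Gamma=4d\gamma_*$, the squared diameter of the cube in units of the noise. For $\theta\in[0,1]$ and $m>0$, define

$$\Phi_\theta(m)=\begin{cases}m^{-(1-\theta)},&\log m\le\Gamma/2,\\[3pt] m^{-(1-\theta)}\exp\!\Big(-\dfrac{(\log m-\Gamma/2)^2}{2\Gamma}\Big),&\Gamma/2\le\log m\le(\tfrac12+\theta)\Gamma,\\[7pt] m^{-1}\exp\!\big(\theta(1+\theta)\Gamma/2\big),&\log m\ge(\tfrac12+\theta)\Gamma.\end{cases}$$

**Theorem 5.2 (Large samples).** Let Assumptions 1–2 hold with $S=[-1,1]^d$. If $\kappa_r\le\kappa<\infty$ and $\theta=1/(r+1)$, then

$$\mathbb E\mathcal L(\hat g)\le C_d(1+\Gamma)^{1+d/2}\,\Phi_\theta(n/\kappa).$$

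With no moment condition,

$$\mathbb E\mathcal L(\hat g)\le C_d(1+\Gamma)^{1+d/2}\,\frac{e^\Gamma}{nZ}.$$

Each bound also holds for $\mathcal L(\hat g_\zeta)$ with probability $1-\zeta$, with $\lfloor n/L\rfloor$ in place of $n$.

To state optimality, let

$$\mathcal R^*=\inf_{\tilde g}\sup_{(p_0,w)}\mathbb E\mathcal L(\tilde g).$$

The supremum is over pairs satisfying Assumptions 1–2 with $S=[-1,1]^d$ and $\kappa_r\le\kappa$. The estimator may use $(Y_i,w(Y_i))_{i\le n}$, independent randomness, the parameters $r,\kappa$, and the whole law $p_0$. This includes the estimator of Suchkov (2026), tuned with the class parameters.

**Theorem 5.3 (Minimax risk).** Let $r\in(0,\infty]$, $\theta=1/(r+1)$ and $\kappa\ge2^{1+1/r}$. Assume $\gamma_{t_0}\le\gamma_*/2$ and $m:=n/\kappa\ge W$.

(i) For each $\eta\in(0,1)$ there are $c,\Gamma_0>0$, depending only on $(d,r,\eta)$, such that if $\Gamma\ge\Gamma_0$ and $\log m\le(1-\eta)\Gamma/2$, then

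$$c\Big(\frac{\kappa W}n\Big)^{\frac r{r+1}}\le\mathcal R^*\le C\Big(1+\frac1r\Big)\Big(\frac{\kappa W}n\Big)^{\frac r{r+1}}.$$

(ii) There are $c,\Gamma_0>0$, depending only on $(d,r)$, such that for $\Gamma\ge\Gamma_0$ and all $m\ge W$,

$$c\,\Gamma^{-5/2}\,\Phi_\theta(m)\le\mathcal R^*\le C_d\,\Gamma^{1+d/2}\,\Phi_\theta(m).$$

Take $\log m\approx\Gamma/4$ in (i) and let $\sigma_*\to0$. This rules out any uniform bound of order $\sigma_*^{-c}n^{-a}$ with $a>r/(r+1)$. Part (ii) shows that, for finite $r$, the constant in the parametric rate must be exponential in $\sigma_*^{-2}$, and identifies its exponent. Theorems 5.2 and 5.3 are proved in Appendices C and D.

**Proposition 5.4 (Inexact or unknown score).** Let $\hat g[\tilde s]$ be (5.1) with $s$ replaced by a field $\tilde s$, which may depend on the data. Then

$$\mathcal L(\hat g[\tilde s])\le2\mathcal L(\hat g)+2\int_I\|\tilde s-s\|_{\rho_t}^2\,dt .$$

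The field $\hat s=\nabla\log(\bar k+\sum_ik_{Y_i})$, defined almost everywhere, satisfies

$$\mathbb E\int_I\|\hat s-s\|^2_{\rho_t}\,dt\le CW/n .$$

Consequently, Theorems 5.1 and 5.2 hold for $\hat g[\hat s]$ when $n\ge W$, and for its block median when $\lfloor n/L\rfloor\ge W$.

The proof is in Appendix E. Thus, in the range of Theorem 5.3(i), knowing the score changes the minimax risk by at most a constant factor.

## 6 From the guidance to the sampled law

**Corollary 6.1.** Let Assumptions 1–2 hold and $n\ge W$. Let $\mathbb Q^*$ and $\hat{\mathbb Q}$ be the path laws on $I$ of (1.1) with added drifts $2g^*$ and $2\hat g$, both started from $\rho^*_{t_0}$. Then

$$2\,\mathbb E\,\mathrm{TV}(\mathbb Q^*,\hat{\mathbb Q})^2\le\mathbb E\,\mathrm{KL}(\mathbb Q^*\|\hat{\mathbb Q})\le C\,\frac W{nZ}\log\frac{en}W .$$

*Proof.* Both $|g^*|$ and $|\hat g|$ are at most $\operatorname{diam}(S)/\sigma_*^2$. Girsanov's theorem therefore gives

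$$\mathrm{KL}(\mathbb Q^*\|\hat{\mathbb Q})=\frac1Z\int_I\int|\hat g-g^*|^2\,h^*\rho_t\,dx\,dt .$$

Apply (5.5), (4.2), (4.3) and Pinsker's inequality. ∎

The corresponding bound of Suchkov (2026) inherits the rate $\varepsilon_n^{r/(r+4)}$. Here no negative moment is needed, since the guided process rarely visits the region where $h^*$ is small.

## 7 Discussion and limitations

**The estimator.** We improve the attainable rate by changing the estimator. Whether the weak-residual network estimator attains it remains open. Formula (5.1) stores the whole sample, and we report no experiments.

**The information model.** The lower bounds concern estimators that see $w$ only at the sample points. They do not cover procedures that choose where to evaluate $w$. Some restriction is necessary, since $p_0$ and $w$ together determine $g^*$.

**Remaining gaps.** Theorem 5.3(ii) leaves a power of $\Gamma$ undetermined. We do not claim that the dependence on $\zeta$ is optimal. Corollary 6.1 does not cover initialization, discretization or the interval $(t_1,T]$.

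## A Martingales and ratios

**Proof of Proposition 3.1.** The functions $k_y$, $\rho_t$ and $h^*\rho_t$ are smooth and positive. Each solves the Fokker–Planck equation in reverse time,

$$-\partial_t\varphi=\nabla\cdot(x\varphi)+\Delta\varphi .$$

Substituting $\varphi=f\rho_t$ gives

$$\partial_tf+(x+2s)\cdot\nabla f+\Delta f=0\qquad\text{for }f=K_y^\circ\text{ and }f=h^*.$$

By Itô's formula, $df(t,X_t)=\sqrt2\,\nabla f\cdot dB_t$. These positive local martingales have constant means, $1$ and $Z$, so they are martingales. The same argument with $q_0$ in place of $p_0$ applies to $k_y/\rho_t^*=ZK_y$.

Read in forward time, $\mathbb P$ and $\mathbb Q$ have the same transitions, and start from $\rho_{t_1}$ and $\rho^*_{t_1}$. Their density ratio is therefore $H_{t_1}/Z$. ∎

**Proof of Lemma 3.2.** Let $\tau_j$ be the minimum of $t_1$ and the first time at which $M\notin(1/j,j)$ or $\langle M\rangle\ge j$. Almost surely $\tau_j=t_1$ for large $j$. The Itô–Tanaka and occupation formulas (Revuz and Yor, 1999, Chapter VI) give

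$$dF(M_t)=F'(M_t)\,dM_t+F''(M_t)\mathcal E_t\,dt .$$

Up to $\tau_j$, the integral against the martingale part of $M$ is a square-integrable martingale.

(a) Since $F\ge0$, we get $\mathbb E\int_0^{\tau_j}F''(M_t)\mathcal E_t\,dt\le\mathbb EF(M_{\tau_j})$. In the submartingale case the additional drift term is nonnegative, so this still holds. Optional sampling and Jensen's inequality give $\mathbb EF(M_{\tau_j})\le\mathbb EF(M_{t_1})$. Let $j\to\infty$.

(b) The function $F$ grows at most linearly, so all terms are integrable, and

$$\mathbb E\Big[\mathbf 1_{\tau\le\tau_j}\int_\tau^{\tau_j}|F''(M_t)|\mathcal E_t\,dt\Big]=\mathbb E\big[\mathbf 1_{\tau\le\tau_j}(F(M_\tau)-F(M_{\tau_j}))\big]\le\mathbb E\big[\mathbf 1_{\tau\le t_1}F(M_\tau)\big].$$

Let $j\to\infty$.

(c) We may assume $\int uf(u)\,du<\infty$. Apply (b) to $F(z)=\int_0^\infty(u\wedge z)f(u)\,du$, which satisfies $F''=-f$ almost everywhere and $F\le\int uf(u)\,du$. ∎

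**Proof of Lemma 4.1.** Put $A=\sum_ia_i$, $\psi(u)=\mathbb Ee^{-ua_1}$ and $E(u)=\exp(-N(1-e^{-u}))$. Convexity in $a_1\in[0,1]$ gives $\psi(u)\le\exp(-(1-e^{-u})\mathbb Ea_1)$. Hence $\psi^{n-j}\le e^2E$ for $0\le j\le\min(2,n)$.

Since $\mathbb EU_1=0$, the Cauchy–Schwarz inequality gives

$$|\mathbb EU_1e^{-ua_1}|^2=|\mathbb EU_1(1-e^{-ua_1})|^2\le u^2\,\mathbb Ea_1\,\mathbb E|U_1|^2 .$$

Separating diagonal and off-diagonal terms,

$$\mathbb E\Big[\Big|\sum_iU_i\Big|^2e^{-uA}\Big]\le e^2\,n\,\mathbb E|U_1|^2\,(1+Nu^2)E(u).$$

Also $\mathbb Ee^{-uA}\le E(u)$. Because $1-e^{-u}\ge(u\wedge1)/2$, splitting at $u=1$ gives

$$\int_0^\infty u^je^{-u}E(u)\,du\le\frac{j!}{(1+N/2)^{j+1}}+j!\,e^{-N/2}\le\frac C{(1+N)^{j+1}},\qquad j=1,3 .$$

Now use $(1+A)^{-2}=\int_0^\infty ue^{-u(1+A)}du$ and $|v+\sum_iU_i|^2\le2|v|^2+2|\sum_iU_i|^2$. ∎

## B Integrated bias and variance

We prove Theorem 4.2. Time integrals without limits are over $[0,t_1]$. Put $\underline H=\min_{t\le t_1}H_t$ and

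$$\mathcal D(b)=\mathbb E_{\mathbb P}\log_+(b/\underline H)=\int_0^b\mathbb P(\underline H\le u)\,\frac{du}u .$$

**Step 1 (a maximal inequality).** Let

$$G_b(z)=\big(\log(b/z)-1+z/b\big)\mathbf 1_{z<b}.$$

This function is $C^1$, with $G_b''(z)=z^{-2}\mathbf 1_{z<b}$, and

$$\log_+\frac b{ez}\le G_b(z)\le\log_+\frac bz .$$

On $(0,b)$ we have $G_b(z)\ge(1-z/b)^2/2$, which is the inequality $2G_bG_b''\ge(G_b')^2$. Thus $\sqrt{G_b}$ is convex on $(0,b)$. It decreases to zero at $b$, so it is convex on $(0,\infty)$.

Suppose $\mathbb E_{p_0}\log_+(b/w)<\infty$, as otherwise the bound below is trivial. Jensen's inequality gives $\mathbb E_{\mathbb P}G_b(H_{t_1})\le\mathbb E_{p_0}G_b(w)$, and $\sqrt{G_b(H_t)}$ is a square-integrable submartingale. Doob's $L^2$ inequality gives

$$\mathcal D(b/e)\le\mathbb E_{\mathbb P}\max_tG_b(H_t)\le4\,\mathbb E_{p_0}\log_+(b/w). \tag{B.1}$$

**Step 2 (total variance).** Apply Lemma 3.2(a) under $\mathbb Q$ to $K_y$, with $F(z)=z^2/2$:

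$$Z\,\mathbb E_{\mathbb Q}\int|\nabla K_y|^2dt\le\int(k_yK_y)(t_1,x)\,dx\le\int(\bar kK_y)(t_1,x)\,dx .$$

Integrate against $w(y)p_0(dy)/n$ and use $\int K_yw\,dp_0=1$. This gives

$$\mathbb E_{\mathbb P}\int H_t\mathcal V\,dt=Z\,\mathbb E_{\mathbb Q}\int\mathcal V\,dt\le W/n,$$

which is (4.2).

**Step 3 (variance where $H$ is small).** Let $\tau_u=\inf\{t:H_t\le u\}$. The function $F(z)=n\log(1+z/n)$ is concave, with $F(z)\le z$ and $|F''(z)|=n^{-1}(1+z/n)^{-2}$. Apply Lemma 3.2(b) under $\mathbb Q$ to $K_y$, and integrate against $w\,dp_0$:

$$\mathbb E_{\mathbb Q}\Big[\mathbf 1_{\tau_u\le t_1}\int_{\tau_u}^{t_1}\mathcal V\,dt\Big]\le\mathbb Q(\tau_u\le t_1).$$

By optional sampling,

$$Z\,\mathbb Q(\tau_u\le t_1)=\mathbb E_{\mathbb P}[H_{\tau_u}\mathbf 1_{\tau_u\le t_1}]\le u\,\mathbb P(\underline H\le u).$$

Together with Step 2, this yields

$$\mathbb E_{\mathbb P}\int H_t\mathcal V\,\mathbf 1_{H_t\le u}\,dt\le\min\{\epsilon,\;u\,\mathbb P(\underline H\le u)\}.$$

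Integrate against $u^{-2}du$, using $H_t\int_{H_t}^\infty u^{-2}du=1$, and split the integral at $b$. For every $b>0$,

$$\mathbb E_{\mathbb P}\int\mathcal V\,dt\le\epsilon/b+\mathcal D(b). \tag{B.2}$$

**Step 4 (bias).** On $\{h^*<b\}$ we have $\mathcal B\le|g^*|^2=G_b''(h^*)|\nabla h^*|^2$. Lemma 3.2(a) gives

$$\mathbb E_{\mathbb P}\int\mathcal B\,\mathbf 1_{H_t<b}\,dt\le\mathbb E_{\mathbb P}G_b(H_{t_1})\le\mathcal D(b). \tag{B.3}$$

The ridge $\lambda=\max_{y\in S}K_y^\circ/n$ is a continuous $\mathbb P$-submartingale along $X$, with terminal mean $\epsilon$. Let $\tau'_l$ be the first time at which it is at least $l$. Doob's maximal inequality gives $\mathbb P(\tau_l'\le t_1)\le\epsilon/l$. Moreover,

$$\mathcal B=\frac{|\nabla h^*|^2}{(h^*)^2}\,\frac{\lambda^2}{(h^*+\lambda)^2}=\int_0^\lambda\frac{2l}{h^*(h^*+l)^3}\,|\nabla h^*|^2\,dl .$$

If $l\le\lambda(t,X_t)$, then $\tau'_l\le t$. So Tonelli's theorem and Lemma 3.2(c), applied to $H$, give

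$$\mathbb E_{\mathbb P}\int\mathcal B\,\mathbf 1_{H_t\ge b}\,dt\le\int_0^\infty\frac\epsilon l\int_b^\infty\frac{2l}{(u+l)^3}\,du\,dl=\frac\epsilon b. \tag{B.4}$$

**Step 5 (assembly).** Add (B.2)–(B.4) at level $b/e$ and use (B.1). The sum is at most

$$2e\,\epsilon/b+8\,\mathbb E_{p_0}\log_+(b/w).$$

Taking the infimum over $b$ proves (4.1).

For (4.3), write

$$H_t=H_t\mathbf 1_{H_t<\epsilon}+\epsilon\mathbf 1_{H_t\ge\epsilon}+\int_\epsilon^1\mathbf 1_{H_t\ge b}\,db .$$

The first term contributes at most $\epsilon$, by Lemma 3.2(c) with $\tau=0$ and $f(u)=u^{-1}\mathbf 1_{u<\epsilon}$. By (B.4), the other two contribute at most $\epsilon$ and $\epsilon\log(1/\epsilon)$. ∎

## C The large-sample bound

We prove Theorem 5.2. Take $(\theta,m)=(1/(r+1),n/\kappa)$ for the first bound and $(\theta,m)=(1,nZ)$ for the second. In both cases $m\le nZ$, since Jensen's inequality gives $Z\ge1/\kappa_r$.

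Each of $g^*$ and $v_y$ equals $\mu_t/\sigma_t^2$ times a difference of two points of the cube. Their squared norms are therefore at most $2d\gamma_t'$. Since $n\mathbb Ea_1^2\le N$, (5.4) gives

$$\mathbb E\mathcal L(\hat g)\le C\,\Gamma\,\sup_{t\le t_1}\int\frac{\rho_t}{1+N}\,dx. \tag{C.1}$$

We bound $N$ in two ways. First, let $\varrho=\operatorname{dist}(x,\mu_tS)/\sigma_t$. Every $y\in S$ satisfies $|x-\mu_ty|/\sigma_t\le\varrho+\sqrt\Gamma$, so

$$N\ge m\,e^{-\Gamma/2-\varrho\sqrt\Gamma}. \tag{C.2}$$

Second, for finite $r$, Jensen's inequality gives $\rho_t(h^*)^{-r}\le\int w^{-r}k_y\,dp_0\le\kappa^r\bar k$. Since $1-\theta=r\theta$,

$$\rho_tN^{-(1-\theta)}=\big(\rho_t(h^*)^{-r}\big)^\theta(\bar k/n)^{1-\theta}\le\bar k\,m^{-(1-\theta)}. \tag{C.3}$$

The outer inequality also holds for $\theta=0$, because then $h^*\ge1/\kappa$. It holds for $\theta=1$ because $\rho_t\le\bar k$.

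Now $(1+N)^{-1}\le N^{-(1-\theta)}\min(1,1/N)^\theta$ and $\bar k=(2\pi\sigma_t^2)^{-d/2}e^{-\varrho^2/2}$. Hence (C.2) and (C.3) give

$$\frac{\rho_t}{1+N}\le\frac{\Psi(\varrho)}{(2\pi\sigma_t^2)^{d/2}},\qquad \Psi(\varrho)=\frac1m\min\big\{m,e^{\Gamma/2+\varrho\sqrt\Gamma}\big\}^\theta e^{-\varrho^2/2}.$$

The function $\log\Psi$ is $1$-strongly concave. Its maximum on $[0,\infty)$ is at $\chi\sqrt\Gamma$, where

$$\chi=\min\Big\{\theta,\Big(\frac{\log m}\Gamma-\frac12\Big)_+\Big\},\qquad \Psi(\chi\sqrt\Gamma)=\frac{\min\{m,e^{\Gamma(1/2+\chi)}\}^\theta}m\,e^{-\Gamma\chi^2/2}=\Phi_\theta(m). \tag{C.4}$$

Strong concavity, $\chi\le1$ and $\varrho\ge|x|/\sigma_t-\sqrt\Gamma/2$ give

$$\Psi(\varrho)\le\Phi_\theta(m)\exp\Big(-\tfrac12\big(|x|/\sigma_t-\tfrac32\sqrt\Gamma\big)_+^2\Big).$$

So the integral in (C.1) is at most $C_d(1+\Gamma)^{d/2}\Phi_\theta(m)$. Together with $\Phi_1(m)\le e^\Gamma/m$, this proves both bounds. Step 3 of the proof of Theorem 5.1 gives the high-probability versions. ∎

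## D The lower bounds

The upper bounds in Theorem 5.3 follow from Theorems 5.1 and 5.2. The lower bounds use a variant of Assouad's method (Tsybakov, 2009, Chapter 2). We place rare points of large weight beside frequent points of small weight. Constants $c>0$ may depend on $(d,r)$, and in part (i) also on $\eta$.

**Step 1 (the family).** Let $1\le J\le m/2$ and $y_0=-\mathbf 1$, where $\mathbf 1=(1,\dots,1)$. Choose $y_1,\dots,y_J\in S$ so that $y_0,\dots,y_J$ are distinct. Choose $x_1,\dots,x_J\in S\setminus\{y_0,\dots,y_J\}$, with repetitions allowed. Put

$$\alpha=2^{-\theta}(J/m)^{1-\theta}\le\tfrac12,\qquad p_0=\frac\alpha J\sum_{j=1}^J\delta_{x_j}+\frac1{2n}\sum_{j=1}^J\delta_{y_j}+\Big(1-\alpha-\frac J{2n}\Big)\delta_{y_0}.$$

This is a probability measure because $J/(2n)\le1/8$. For $\omega\in\{0,1\}^J$ define

$$w_\omega(x_j)=\frac J{n\alpha}=\frac{(2J/m)^\theta}\kappa,\qquad w_\omega(y_j)=\frac{1+\omega_j}2,\qquad w_\omega(y_0)=\frac{2^{1/r}}\kappa,$$

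and $w_\omega=1$ elsewhere. All weights lie in $(0,1]$.

For finite $r$, the points $x_j$ contribute exactly $\kappa^r/2$ to $\mathbb E_{p_0}w_\omega^{-r}$. All other weights are at least $2^{1/r}/\kappa$, so they contribute at most $\kappa^r/2$. For $r=\infty$, all weights are at least $1/\kappa$. Thus every pair $(p_0,w_\omega)$ is admissible.

The measure $nw_\omega p_0$ gives mass $1$ to each $x_j$, counted with multiplicity. It gives mass $(1+\omega_j)/4$ to $y_j$, and at most $2^{1/r}m$ to $y_0$.

**Step 2 (reduction).** Use the variables $z=x/\mu_t$ and $\gamma=\gamma_t$. Let $f_\gamma$ be the density of $p_0*\mathcal N(0,I_d/\gamma)$. Let $|\nu_\omega|$ and $\bar y_\omega$ be the total mass and the barycentre of

$$\nu_\omega(dy)=e^{-\gamma|z-y|^2/2}\,n\,w_\omega(y)\,p_0(dy).$$

The guidance equals $(\mu_t/\sigma_t^2)\,\bar y_\omega$ plus a known term that does not depend on $\omega$. Every estimator $\tilde g$ therefore defines an estimator $\tilde y$ with

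$$\mathcal L(\tilde g)=\frac12\int_{\gamma_{t_0}}^{\gamma_*}\int|\tilde y-\bar y_\omega|^2f_\gamma(z)\,dz\,d\gamma .$$

Let $\omega^{j,b}$ be $\omega$ with its $j$th coordinate set to $b$. Then

$$\Delta_j:=\bar y_{\omega^{j,1}}-\bar y_{\omega^{j,0}}=\frac{e^{-\gamma|z-y_j|^2/2}}{4|\nu_{\omega^{j,1}}|}\,\big(y_j-\bar y_{\omega^{j,0}}\big). \tag{D.1}$$

Draw $\omega$ uniformly. Condition on the sample locations and on the estimator's randomness, which are independent of $\omega$. If $y_j$ is absent from the sample, then $\tilde y$ does not depend on $\omega_j$. Bessel's inequality for the orthonormal functions $2\omega_j-1$ gives

$$\mathbb E_\omega|\tilde y-\bar y_\omega|^2\ge\frac14\sum_{j\ge1:\ y_j\text{ absent}}|\mathbb E_\omega\Delta_j|^2 .$$

Each $y_j$ with $j\ge1$ is absent with probability $(1-1/(2n))^n\ge1/2$. Hence

$$\mathcal R^*\ge\frac1{16}\sum_{j=1}^J\int_{\gamma_*/2}^{\gamma_*}\int|\mathbb E_\omega\Delta_j|^2f_\gamma(z)\,dz\,d\gamma. \tag{D.2}$$

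**Step 3 (proof of (i)).** Put $\varsigma=\gamma_*^{-1/2}$. Choose $A=A(d)\ge4$ so large that

$$2\sum_{l\in\mathbb Z^d\setminus\{0\}}(A|l|+2)\,e^{-(A|l|-2)^2/4}\le\frac18. \tag{D.3}$$

Let $x_1,\dots,x_J$ be the points of $A\varsigma\mathbb Z^d$ in $[1-\eta/4,1-\eta/8]^d$, and let $y_j=x_j+\varsigma\mathbf e_1$. For $\Gamma_0$ large, $\varsigma\le\eta/8$ and $cW\le J\le W/2\le m/2$.

Fix $j$, $\omega$, $\gamma\in[(1-\eta/4)\gamma_*,\gamma_*]$ and $z$ with $|z-x_j|\le\varsigma$. Then $\nu_\omega(\{x_j\})\in[e^{-1/2},1]$ and $\nu_\omega(\{y_j\})\le1/2$. We claim that

$$\int_{S\setminus\{x_j,y_j\}}\Big(1+\frac{|y-y_j|}\varsigma\Big)\nu_\omega(dy)\le\frac14. \tag{D.4}$$

The pair of atoms attached to $x_j+A\varsigma l$ is at distance at least $(A|l|-2)\varsigma$ from $z$, and at most $(A|l|+1)\varsigma$ from $y_j$. By (D.3), these pairs contribute at most $1/8$ in total.

Every coordinate of $z$ is at least $1-\eta/2$, so

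$$\gamma|z-y_0|^2\ge(1-\eta/4)^3\,\Gamma\ge(1-3\eta/4)\,\Gamma .$$

Since $m\le e^{(1-\eta)\Gamma/2}$, the atom $y_0$ contributes at most $2^{1/r}(1+\sqrt\Gamma)e^{-\eta\Gamma/8}$. This is at most $1/8$ for $\Gamma_0$ large, which proves (D.4).

It follows that, for every $\omega$,

$$|\nu_\omega|\le2,\qquad\langle y_j-\bar y_\omega,\mathbf e_1\rangle\ge\tfrac12\big(e^{-1/2}-\tfrac14\big)\varsigma\ge\varsigma/6 .$$

By (D.1), $\langle\Delta_j,\mathbf e_1\rangle\ge e^{-2}\varsigma/48$. The atom at $x_j$ gives the ball $\{|z-x_j|\le\varsigma\}$ an $f_\gamma$-mass of at least $c\alpha/J$. So (D.2) yields

$$\mathcal R^*\ge c\,J\cdot\gamma_*\cdot\varsigma^2\cdot\frac\alpha J=c\,\alpha\ge c\,(W/m)^{1-\theta}.$$

**Step 4 (proof of (ii)).** Put $D=2\sqrt d$ and $\mathbf e=\mathbf 1/\sqrt d$, so that $y_0=\mathbf 1-D\mathbf e$ and $\Gamma=\gamma_*D^2$. With $\chi$ from (C.4), take

$$J=\big\lceil m\,e^{-\Gamma(1/2+\chi)}\big\rceil .$$

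For $\Gamma_0$ large we have $\gamma_*\ge2$, $m\ge W\ge4$ and $J\le1+m/4\le m/2$.

Let every $x_j$ equal $\mathbf 1-\mathbf e/\gamma_*$. Let $y_j=\mathbf 1-\delta_j\mathbf e/\gamma_*$, with distinct $\delta_j\in[0,\delta]$. The number $\delta<1$ is fixed below. Consider

$$\gamma\in[\gamma_*-1,\gamma_*],\qquad \xi:=\langle z-\mathbf 1,\mathbf e\rangle\in[\chi D,\ \chi D+1/\gamma_*].$$

Divide $\nu_\omega$ by $e^{-\gamma|z-\mathbf 1|^2/2}$, which does not change its barycentre. An atom at $\mathbf 1-a\mathbf e$ then carries the Gaussian factor $\exp(-\gamma(a\xi+a^2/2))$.

For $0\le a\le1/\gamma_*$ this factor lies in $[e^{-D-1},1]$. For $a=D$ it is at most $e^{3D^2/2}e^{-\Gamma(1/2+\chi)}$. By the choice of $J$, the total mass is thus at most

$$\big(\tfrac32+2^{1/r}e^{3D^2/2}\big)J .$$

The point $x_1$ has mass at least $e^{-D-1}J$. It therefore carries at least a fraction $c_1=c_1(d,r)\in(0,1)$ of the total.

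Take $\delta=c_1/2$. All atoms lie on the segment from $\mathbf 1$ to $y_0$, so

$$\langle y_j-\bar y_\omega,\mathbf e\rangle\ge\frac{c_1-\delta}{\gamma_*}=\frac{c_1}{2\gamma_*}.$$

By (D.1), $\langle\Delta_j,\mathbf e\rangle\ge c/(J\gamma_*)$ for every $j$ and $\omega$. The atom at $x_1$ gives the slab of admissible $z$ an $f_\gamma$-mass of at least

$$\frac\alpha{\gamma_*}\sqrt{\frac\gamma{2\pi}}\;e^{-\gamma_*(\chi D+2/\gamma_*)^2/2}\ge c\,\alpha\,\gamma_*^{-1/2}e^{-\Gamma\chi^2/2}.$$

Hence (D.2) gives $\mathcal R^*\ge c\,\gamma_*^{-5/2}(\alpha/J)\,e^{-\Gamma\chi^2/2}$. Finally,

$$\frac\alpha J\ge\frac{(m/J)^\theta}{2m}\ge\frac{\min\{m,e^{\Gamma(1/2+\chi)}\}^\theta}{4m},$$

and (C.4) completes the proof. ∎

## E Removing the known score

We prove Proposition 5.4. By (5.1), $|\hat g[\tilde s]-\hat g|\le|\tilde s-s|$ pointwise. This gives the first claim.

For each $t$ and almost every $x$, the point $y^\circ\in S$ nearest to $x/\mu_t$ is unique, and $\nabla\bar k=\nabla k_{y^\circ}$. With $a_i^\circ=k_{Y_i}/\bar k$,

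$$\hat s-s=\frac{\nabla\log\lambda+\sum_ia_i^\circ\,\nabla\log K^\circ_{Y_i}}{1+\sum_ia_i^\circ},\qquad n\mathbb Ea_1^\circ=\frac1\lambda .$$

Repeat Step 1 of the proof of Theorem 5.1 with $w\equiv1$:

$$\mathbb E|\hat s-s|^2\le C\Big(\frac{|\nabla\lambda|^2}{(1+\lambda)^2}+\mathcal V^\circ\Big).$$

Here $\mathcal V^\circ$ is $\mathcal V$ for $w\equiv1$. By (4.2), its integral against $\rho_t\,dx\,dt$ is at most $W/n$.

For the other term, take increasing finite sets $S_j\subset S$ with dense union, and put $\lambda_j=\max_{y\in S_j}K_y^\circ/n$. Along $X$ this is a positive continuous $\mathbb P$-submartingale. At each time, ties in the maximum occur only on finitely many hyperplanes. Tanaka's formula therefore shows that its quadratic variation is $2|\nabla\lambda_j|^2dt$. Lemma 3.2(a) with $F(z)=z-\log(1+z)$ gives

$$\mathbb E_{\mathbb P}\int_0^{t_1}\frac{|\nabla\lambda_j|^2}{(1+\lambda_j)^2}\,dt\le\mathbb E_{\mathbb P}\lambda_j(t_1,X_{t_1})\le\frac Wn .$$

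Wherever $y^\circ$ is unique, the nearest points in $S_j$ converge to it. Thus $\lambda_j\to\lambda$ and $\nabla\lambda_j\to\nabla\lambda$ almost everywhere, and Fatou's lemma gives the same bound for $\lambda$. This proves the second claim.

It remains to absorb the extra term $W/n$. For $\epsilon\le1$, the bound $w\le1$ gives

$$\mathfrak R(\epsilon)\ge\inf_{b>0}\{\epsilon/b+\log_+b\}=\epsilon,$$

which settles Theorem 5.1. For Theorem 5.2, we have $W\le C_d(1+\Gamma)^{d/2}$. Moreover, both $\Phi_\theta(n/\kappa)\ge\min(1,\kappa/n)$ and $e^\Gamma/(nZ)$ are at least $1/n$. The median argument is unchanged when $\hat s$ is computed separately on each block. ∎
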